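# Where the centers go in sliced $\mathcal W_1$ tomography with Gaussian units: no lazy stationary points near the target, and a semicircle law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure state of light can be estimated by fitting a network of Gaussian units, with trainable amplitudes and centers, to its quadrature distributions in sliced $\mathcal W_1$ distance. Kajisa (2026a) proved recovery theorems for stationary points whose centers stay within a bounded distance of a random initialization as the width grows. We ask where the centers of a stationary point actually lie. We treat one mode, every $L^q$ aggregation over directions, and every target whose photon number has all exponential moments.

Theorem A assumes that the scale of the units differs from that of the vacuum. It shows that a stationary point of small loss $\ell$ has at least of order $\log(1/\ell)$ distinct centers at distance at least of order $\sqrt{\log(1/\ell)}$ from the origin. Consequently, almost surely, no sequence of stationary points with bounded displacement converges to the target. From a Gaussian initialization of width $m$, the centers must travel a distance at least of order $m^{1/4}$.

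Theorem B concerns narrow units, real targets and real amplitudes. In an explicit window, the distinct centers of every stationary point of small loss follow Wigner's semicircle law. Their number is asymptotically the least width at which that loss can be achieved, however wide the network is. The law depends neither on the target nor on $q$.

## 1 Introduction

Homodyne detection of one optical mode in the state $\phi\in L^2(\mathbb R)$ produces a probability distribution $P^\theta_\phi$ for each angle $\theta$. These slices determine $\phi$ up to a phase. To reconstruct it, one can minimize

$$\mathcal L_q(\psi)=\big\|\theta\mapsto\mathcal W_1(P^\theta_\psi,P^\theta_\phi)\big\|_{L^q},\qquad 1\le q\le\infty,$$

over normalized networks

$$\psi\ \propto\ \sum_{j=1}^m a_j\varphi_{c_j},\qquad \varphi_c(x)=e^{-(x-c)^2/(2\sigma^2)} .$$

Both the amplitudes $a_j\in\mathbb C$ and the centers $c_j\in\mathbb R$ are trained. The objective is neither smooth nor convex, and stationarity is understood in Clarke's sense.

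Kajisa (2026a) studies stationary points of growing width whose centers remain within a fixed Euclidean distance of a random initialization. We call such sequences *lazy*. Under a moment bound, that paper shows that a limit of a lazy sequence is the target as soon as it is close to the target. It also bounds the infidelity of such points by $O(1/m)$, up to logarithms.

In those results the position of the centers is a hypothesis. But the centers are trained, so stationarity imposes $m$ equations on them. Where do these equations put the centers? In particular, can a lazy sequence converge to the target at all?

### 1.1 Main results

We assume that the photon number of $\phi$ has exponential moments of every order. This covers all finite superpositions of displaced number states. We also assume $\sigma\ne1$, where $\sigma=1$ is the scale of the vacuum. The numerical example of Kajisa (2026a), a Kerr cat state with $\sigma^2=1/2$, satisfies both assumptions.

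**Theorem A (informal).** *A stationary point of small loss $\ell$ has at least $\eta\log(1/\ell)$ distinct centers with $|c|\ge\eta\sqrt{\log(1/\ell)}$, for a constant $\eta>0$. If the initial centers are drawn from a bounded density with finite variance, then almost surely no lazy sequence converges to the target.*

**Sketch of the proof of Theorem A.** Under the Bargmann transform, the target becomes an integral $I$ acting on entire functions. The network becomes a quadrature rule for $I$, with nodes at the rescaled centers and error controlled by $\ell$. Stationarity supplies an entire function $G$ that vanishes at the nodes and satisfies $\operatorname{Re}I(G)\ge\ell/2$.

The equations for the centers make the rule purely imaginary on $GT$ for every real rational function $T$ with simple poles at the nodes. If almost all nodes are close to the origin, then $I(G)$ is concentrated near two saddle points. We construct a $T$ that is exponentially close to $1$ at these points and exponentially small where the norm of $G$ is concentrated. This gives $\operatorname{Re}I(G)=o(\ell)$, a contradiction.

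**Theorem B (informal).** *Let $\sigma<1$, and let the target and the amplitudes be real. For a stationary point of small loss $\ell$, put*

$$k=\frac{\log(1/\ell)}{\log\frac{1+\sigma}{1-\sigma}} .$$

*Inside the window $|c|<2\sqrt{\sigma k}$ there are asymptotically $k$ distinct centers. They follow the semicircle law of radius $2\sqrt{\sigma(1-\sigma^2)k}$.*

**Sketch of the proof of Theorem B.** In the real case $G$ has a double zero at every node of nonzero weight. The Ohsawa–Takegoshi theorem provides an approximate square root of $G$ that still vanishes at these nodes. Testing the rule on its squared modulus bounds $G$ on the real line. The maximum principle then bounds $\log|G|$ by an explicit function inside an ellipse.

If this bound were not asymptotically attained, interpolation at the zeros of a Hermite function would give a test function that violates the error bound. So the bound is attained, and its Laplacian gives the semicircle law for the zeros of $G$. Finally, almost all these zeros are accounted for by the nodes. Otherwise we could divide out the others and exceed the same bound.

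### 1.2 Attainable losses and existence

Section 4 supplies benchmarks for the two theorems. With the centers frozen at their initial values, the best loss at width $m$ is $|\frac{1-\sigma^2}{1+\sigma^2}|^{m/2+o(m)}$. With free centers and $\sigma<1$, it is $(\frac{1-\sigma}{1+\sigma})^{m+o(m)}$. Thus $k$ in Theorem B is asymptotically the smallest width that achieves the loss $\ell$.

We also show that the stationary points described by Theorem B exist for targets such as the vacuum and the even cat states.

### 1.3 Related work

**Sliced losses.** The closest work is Kajisa (2026a), whose model and formulas for generalized derivatives we use. Kajisa (2026b) classifies stationary points of a max-sliced loss for qubits. Vauthier et al. (2025) and the preprint arXiv:2612.44910 study critical points of sliced distances between classical measures. These works do not determine the centers of a network.

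**Lazy training.** Suitably scaled wide networks can fit finitely many data while hardly moving their hidden weights (Jacot et al., 2018; Chizat et al., 2019). Here the data are infinite-dimensional and the residual never vanishes. Theorem A shows that the residual then keeps the centers from being stationary, even when it is exponentially small.

**Gaussian mixtures and quadrature.** Karvonen and Särkkä (2019) and Karvonen et al. (2021) use scaled Gauss–Hermite rules for the Gaussian kernel, and the latter prove exponential error bounds. Our construction in Section 6 is of that kind. Ma et al. (2024) determine, within constant factors, the number of components needed to approximate a Gaussian mixture. Cottier and Chabaud (2026) give lower bounds for superpositions of coherent states. The preprint arXiv:2612.31705 finds the distribution of centers and widths in rate-optimal Gaussian approximations of piecewise analytic functions.

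These results concern best or specially constructed approximants, whereas Theorems A and B assume only stationarity and small loss. The idea of counting components through the zeros of an entire function supplied by first-order conditions appears in Polyanskiy and Wu (2020), for a convex likelihood problem.

**Potential theory.** The classical analogue of Theorem B is the equilibrium distribution of the poles of rational approximants. See Gonchar and Rakhmanov (1987), and Baratchart et al. (2001) for critical points in a Hardy space. The method of altering a fraction of the zeros to reach a contradiction comes from that literature. Those arguments start from exact orthogonality relations, and we have only two inequalities in their place.

Using the Ohsawa–Takegoshi theorem to approximate a subharmonic function by logarithms of holomorphic functions is due to Demailly (1992). The ellipse and its potential are familiar from the elliptic law for random matrices (Sommers et al., 1988).

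### 1.4 Organization

Section 2 fixes the setting and Section 3 states the theorems. Section 4 gives the benchmarks and the existence result. Sections 5 and 6 contain the proofs, and Section 7 discusses what remains open.

## 2 Setting

### 2.1 Slices and loss

The inner product of $L^2(\mathbb R)$ is linear in its second argument. Let $\mathcal Q$ be the space with norm $\|f\|_{\mathcal Q}^2=\|f\|^2+\|xf\|^2+\|f'\|^2$. For a unit vector $\psi$, the slice $P^\theta_\psi$ is the spectral distribution of $X_\theta=x\cos\theta-i\sin\theta\,\partial_x$.

Put $\mathcal W_\theta=\mathcal W_1(P^\theta_\psi,P^\theta_\phi)$. The loss $\mathcal L_q(\psi)$ is the norm of $\mathcal W_\theta$ in $L^q(d\theta/2\pi)$. An *optimal potential* in direction $\theta$ is a 1-Lipschitz function $\mu$ with $\mu(0)=0$ and $\int\mu\,d(P^\theta_\psi-P^\theta_\phi)=\mathcal W_\theta$.

Let $h_j$ be the Hermite functions. Throughout, $q\in[1,\infty]$, the scale $\sigma>0$ and the unit vector $\phi$ are fixed, with

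$$\sigma\neq1,\qquad \sum_j e^{\beta j}|\langle h_j,\phi\rangle|^2<\infty\quad\text{for every }\beta>0. \tag{H}$$

In particular, $\phi$ is a Schwartz function. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on the width.

### 2.2 Networks

For $\omega=(a,c)\in\mathbb C^m\times\mathbb R^m$ with $\Psi_\omega=\sum a_j\varphi_{c_j}\ne0$, write $\psi=\Psi_\omega/\|\Psi_\omega\|$ and $\ell=\mathcal L_q(\psi)$. For $z\in\mathbb C$ define

$$K_z(x)=(\pi\sigma^2)^{-1/4}\exp\Big(-\frac{x^2}{2\sigma^2}+\frac{\sqrt2\,xz}{\sigma}-\frac{z^2}2\Big),\qquad \hat K_z=e^{-|z|^2/2}K_z .$$

Up to a phase, the unit vector $\hat K_z$ is the translate of $K_0$ to the phase-space point

$$y(z)=\big(\sqrt2\,\sigma\operatorname{Re}z,\ \sqrt2\operatorname{Im}z/\sigma\big).$$

The map $z\mapsto K_z$ is entire with values in $\mathcal Q$, and $\|K_z\|_{\mathcal Q}\le C(1+|z|)e^{|z|^2/2}$. By Bargmann's theorem (Folland, 1989, §1.6), $h\mapsto\langle h,K_z\rangle$ is a conjugate-linear isometry from $L^2(\mathbb R)$ onto the entire functions in $L^2(\pi^{-1}e^{-|z|^2}dA)$. Here $dA$ is area measure.

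The unit $\varphi_c$ is a positive multiple of $K_{c/(\sqrt2\sigma)}$. We call the distinct values $z_j$ of $c_i/(\sqrt2\sigma)$ the *nodes* of the network. Their *weights* $b_j$ are defined by

$$\langle\psi,\phi\rangle\,\psi=\sum_j b_jK_{z_j}.$$

A node is *active* if $b_j\ne0$.

### 2.3 Stationary points

The point $\omega$ is *stationary* if Clarke's generalized directional derivative of the loss at $\omega$ is nonnegative in every direction of $\mathbb C^m\times\mathbb R^m$. We quote two facts from Kajisa (2026a, Proposition 2.7 and Lemmas 5.7 and 5.8).

**(K1)** If $\|\Psi-\phi\|_{\mathcal Q}\le1/2$, then $\mathcal L_q(\Psi/\|\Psi\|)\le C\|\Psi-\phi\|_{\mathcal Q}$.

**(K2)** Let $\omega$ be stationary with $\ell>0$, and put $v_{\theta,\mu}=\mu(X_\theta)\psi-\langle\psi,\mu(X_\theta)\psi\rangle\psi$. There is a real-linear functional $x^*$ on $\mathcal Q$ that vanishes on all partial derivatives of $\Psi_\omega$ and has the following property. For each $h\in\mathcal Q$,

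$$x^*(h)\le\int\max_{\mu\text{ optimal}}2\operatorname{Re}\langle v_{\theta,\mu},h\rangle\,d\pi_h(\theta)$$

for some nonnegative measure $\pi_h$ of mass at most $1$ with $\int\mathcal W_\theta\,d\pi_h=\ell$.

For $q<\infty$, the measure $\pi_h$ is $(\mathcal W_\theta/\ell)^{q-1}d\theta/2\pi$. For $q=\infty$, it is a point mass at a maximizing direction.

### 2.4 The target as an integral

Put

$$\lambda=\frac{1-\sigma^2}{1+\sigma^2},\qquad \varrho=\sqrt{|\lambda|}\in(0,1),\qquad \Gamma=\sqrt\lambda\,\mathbb R .$$

The line $\Gamma$ is the real axis if $\sigma<1$ and the imaginary axis if $\sigma>1$. For an entire function $g$, let $g^\#$ be the entire function equal to $\bar g$ on $\Gamma$. Representations of the following kind go back to Janszky and Vinogradov (1990).

**Lemma 2.1.** *There is an entire function $w\not\equiv0$, with $|w(z)|\le C_\epsilon e^{\epsilon|z|^2}$ for every $\epsilon>0$, such that*

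$$\phi=\int_\Gamma K_z\,w(z)\,e^{-z^2/(2\lambda)}\,|dz|\qquad\text{in }\mathcal Q .$$

*Proof.* A Gaussian integration gives, for $b\in\mathbb C$,

$$\int_{\mathbb R}K_{\sqrt\lambda t}(x)\,e^{bt-t^2/2}\,dt=C\exp\Big(-\frac{x^2}2+\frac{\sqrt{2\lambda}\,bx}{\sigma(1+\lambda)}+\frac{b^2}{2(1+\lambda)}\Big). \tag{2.1}$$

Compare this with the generating function $\sum_j h_j(x)y^j/\sqrt{j!}=\pi^{-1/4}e^{-x^2/2+\sqrt2xy-y^2/2}$. It follows that $h_j$ has the required representation with a polynomial $w_j$, where

$$\sum_j w_j(z)\,y^j/\sqrt{j!}=A_0\,e^{A_1zy+A_2y^2}$$

for constants $A_0,A_1,A_2$. Cauchy's estimate on $|y|=\sqrt j$ gives

$$|w_j(z)|\le Ce^{C\sqrt j|z|+Cj}\le Ce^{\epsilon|z|^2+C_\epsilon j}.$$

By (H), the function $w=\sum_j\langle h_j,\phi\rangle w_j$ has the stated growth. Since $|\lambda|<1$, the sum and the integral converge absolutely and may be interchanged. ∎

We write

$$I(G)=\int_\Gamma G(z)\,w(z)\,e^{-z^2/(2\lambda)}\,|dz| .$$

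If $\xi$ is a bounded complex-linear functional on $\mathcal Q$ and $G(z)=\xi(K_z)$, then $I(G)=\xi(\phi)$.

## 3 Main results

The loss enters the two theorems only through the next two lemmas.

**Lemma 3.1 (The network as a quadrature rule).** *Every network has $\ell>0$. It satisfies*

$$\Big|I(G)-\sum_jb_jG(z_j)\Big|\le C\ell\int_{\mathbb C}|G(z)|\,(1+|z|)^2e^{-|z|^2/2}\,dA \tag{3.1}$$

*for every entire $G$ for which the right-hand integral is finite.*

**Lemma 3.2 (A certificate of stationarity).** *At every stationary point of sufficiently small loss there is an entire function $G$ such that*

$$|G(z)|\le C(1+|z|)e^{|z|^2/2}, \tag{3.2}$$

$$G(z_j)=0,\qquad \operatorname{Re}\big(b_jG'(z_j)\big)=0\quad\text{for all }j,\qquad \operatorname{Re}I(G)\ge\ell/2 . \tag{3.3}$$

*If $\phi$ and the amplitudes are real, then $G$ can be chosen with $G'(z_j)=0$ at every active node.*

**Theorem A (No lazy stationary points near the target).** *Assume (H). There is $\eta=\eta(\phi,\sigma,q)\in(0,1)$ with the following properties.*

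1. *Every stationary point, of any width, with $\ell\le\eta$ has at least $\eta\log(1/\ell)$ distinct centers satisfying $|c|\ge\eta\sqrt{\log(1/\ell)}$.*

2. *Let $c^0_1,c^0_2,\dots$ be independent samples from a law $\nu$ with bounded density and finite variance. Let $R_m\in[0,\infty]$ be the infimum of*
$$\Big(\sum_{j\le m}|c_j-c^0_j|^2\Big)^{1/2}$$
*over the stationary points of width $m$ with $\ell\le\eta$. Then $R_m\to\infty$ almost surely. If $\nu$ is Gaussian, then almost surely $R_m\ge\kappa m^{1/4}$ for all large $m$.*

By (K1), convergence to the target in $\mathcal Q$ forces $\ell\to0$. So, almost surely, no bounded sequence of stationary points in the sense of Kajisa (2026a, Definition 3.3) has the target as a limit point.

For $\sigma<1$ put

$$\gamma=\log\frac{1+\sigma}{1-\sigma},\qquad d\mathrm{sc}(x)=\frac1{2\pi}\sqrt{4-x^2}\,dx\quad\text{on }[-2,2].$$

**Theorem B (Semicircle law).** *Assume (H), let $\sigma<1$, and let $\phi$ be real-valued. Consider any sequence of stationary points with real amplitudes, of arbitrary widths, along which $\ell\to0$. Put $k=\lceil\gamma^{-1}\log(1/\ell)\rceil$. For every continuous $g$ with compact support in $\{|x|<2/\sqrt{1-\sigma^2}\}$,*

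$$\frac1k\sum_{c}g\bigg(\frac{c}{\sqrt{\sigma(1-\sigma^2)k}}\bigg)\longrightarrow\int g\,d\mathrm{sc}, \tag{3.4}$$

*where the sum runs over the distinct centers. The same limit holds if only the active ones are counted.*

The window is strictly larger than the support of the semicircle. So the theorem also gives a gap, containing only $o(k)$ distinct centers, beyond each edge of the support.

## 4 Attainable losses and existence of stationary points

**Proposition 4.1 (Frozen and free centers).** *Assume (H).*

1. *Freeze the centers at $c_1^0,\dots,c^0_m$, drawn as in Theorem A. Almost surely, the least loss over the amplitudes is $\varrho^{m+o(m)}$.*

2. *Let $\sigma<1$. The infimum of the loss over all networks of width $m$ is $e^{-\gamma m+o(m)}$. Every sequence of networks attaining this rate satisfies (3.4) with $k=m$. Here the target and the amplitudes may be complex.*

**Proposition 4.2 (Existence).** *Let $\sigma<1$, and let $\phi$ be a finite positive combination of functions $e^{-(x-x_0)^2/2}$ with $x_0\in\mathbb R$. At every width $m$ there is a stationary point with positive amplitudes, and these points can be chosen with loss $e^{-\gamma m+o(m)}$.*

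For $\sigma^2=1/2$ we have $\varrho=3^{-1/2}\approx0.577$ and $e^{-\gamma}=3-2\sqrt2\approx0.172$. Frozen centers then need asymptotically about $3.2$ times as many units to reach a given loss. In general the factor is $2\operatorname{artanh}(\sigma)/\operatorname{artanh}(\sigma^2)$, which grows like $2/\sigma$ as $\sigma\to0$.

## 5 Proofs

### 5.1 From the loss to entire functions

Write $e=\phi-\langle\psi,\phi\rangle\psi$. Then $u=\|e\|^2$ is the infidelity.

*Proof of Lemma 3.1.* In polar coordinates $(t,\theta)$ on the plane, put $Y_{g,f}=\langle g,e^{itX_\theta}f\rangle$. Moyal's identity (Folland, 1989, Proposition 1.42) gives

$$2\pi\langle h,e\rangle=\iint(Y_{\phi,\phi}-Y_{\psi,\psi})\,\overline{Y_{\phi,h}}\;t\,dt\,d\theta .$$

Since $s\mapsto e^{its}$ is $t$-Lipschitz, the first factor has modulus at most $t\mathcal W_\theta$.

Take $h=\hat K_z$. Then $|Y_{\phi,h}|$ is a translate of the rapidly decreasing function $|Y_{\phi,K_0}|$ by a vector of length $t_z=|y(z)|$. Hence $|Y_{\phi,h}|\le C(1+|t-t_z|)^{-4}$. As $\mathcal L_1\le\mathcal L_q$, we obtain

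$$|\langle\hat K_z,e\rangle|\le C\ell\,(1+|z|)^2. \tag{5.1}$$

Suppose that the integral in (3.1) is finite. The sub-mean inequality shows that $|G|e^{-|z|^2/2}$ is bounded. It is therefore square integrable, and $G(z)=\langle h,K_z\rangle$ for some $h\in L^2(\mathbb R)$. Consequently

$$I(G)-\sum_j b_jG(z_j)=\langle h,e\rangle=\frac1\pi\int G(z)\,\langle\hat K_z,e\rangle\,e^{-|z|^2/2}\,dA ,$$

and (3.1) follows from (5.1).

Finally, let $D$ be a nonzero polynomial vanishing at the nodes, and take $G=D\,(Dw)^\#$. Then $I(G)>0$, so (3.1) forces $\ell>0$. ∎

*Proof of Lemma 3.2.* We first bound $u$ in terms of $\ell$. The image of $\pi^{-1}|\langle\hat K_z,\psi\rangle|^2dA$ under $z\mapsto y(z)$ is the Husimi distribution of $\psi$. Its projection on the direction $\theta$ is $P^\theta_\psi*P^\theta_{K_0}$, and convolution does not increase $\mathcal W_1$.

Compare the projections for $\psi$ and $\phi$ using the 1-Lipschitz function $(|s|-T)_+$, and average over $\theta$. At points with $|y|\ge4T$, the averaged test function is at least $2T/3$. The Husimi distribution of $\phi$ has moments of all orders. Hence, for every unit vector $\psi\in\mathcal Q$ and $A\ge1$,

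$$\int_{|z|>A}|\langle\hat K_z,\psi\rangle|^2\,dA\le C(\ell A^{-1}+A^{-8}). \tag{5.2}$$

Using (5.1) on $|z|\le A$ gives $u\le C(\ell^2A^6+\ell A^{-1}+A^{-8})$. With $A=\ell^{-1/7}$ we get $u\le C\ell^{8/7}$.

Multiplying all amplitudes by a common phase changes neither stationarity nor the weights. So we may assume that $t=\langle\psi,\phi\rangle\in(0,1]$. Fix $\theta$ and an optimal potential $\mu$. Put $M=\mu(X_\theta)$ and $\bar\mu=\langle\psi,M\psi\rangle$, so that $|\bar\mu|\le C+\mathcal W_\theta$. Substituting $\phi=t\psi+e$ in $\mathcal W_\theta=-\langle\phi,(M-\bar\mu)\phi\rangle$ gives

$$2\operatorname{Re}\langle v_{\theta,\mu},t\phi\rangle=-\mathcal W_\theta+\bar\mu\,u-\langle e,Me\rangle. \tag{5.3}$$

Let $T=\ell^{-1/14}$. Let $\tilde\mu$ be the 1-Lipschitz function that agrees with $\mu$ on $[-T,T]$ and has slope $\operatorname{sgn}s$ outside. Then $\tilde\mu\ge-T$, and $d=\tilde\mu-\mu$ satisfies $0\le d\le2(|s|-T)_+$. Optimality of $\mu$ gives

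$$\langle\psi,d(X_\theta)\psi\rangle\le\langle\phi,d(X_\theta)\phi\rangle\le CT^{-16}.$$

Since $d\ge0$, it follows that $\langle e,d(X_\theta)e\rangle\le CT^{-16}$. Therefore

$$\langle e,Me\rangle\ge-Tu-CT^{-16}\ge-C\ell^{15/14}.$$

By (5.3) and (K2), we have $x^*(t\phi)\le-(1-u)\ell+C\ell^{15/14}$. For small $\ell$ this yields $x^*(\phi)\le-\ell/2$.

Moreover,

$$|\langle v_{\theta,\mu},h\rangle|\le\|(M-\bar\mu)h\|\le(C+\mathcal W_\theta)\|h\|_{\mathcal Q},$$

so $|x^*(h)|\le C\|h\|_{\mathcal Q}$. Let $\xi$ be the complex-linear functional with real part $-x^*$, and put $G(z)=\xi(K_z)$. Then (3.2) holds and $\operatorname{Re}I(G)\ge\ell/2$.

The derivatives of $\Psi_\omega$ in the amplitudes give $G(z_j)=0$. Next, sum the derivatives in the centers over the units located at $z_j$. The result is a positive multiple of $b_j\,\partial_zK_z|_{z=z_j}$ plus a multiple of $K_{z_j}$. This proves (3.3).

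In the real case, replace $\xi(h)$ by $\frac12\big(\xi(h)+\overline{\xi(\bar h)}\big)$. This replaces $G(z_j)$, $G'(z_j)$ and $I(G)$ by their real parts. Since the weights are real, the last assertion follows. ∎

### 5.2 Rescaled sequences

From now on we consider sequences with an integer parameter $k\to\infty$, and we usually omit the index. We work in a variable $\zeta$ equal to a fixed positive multiple of $z/\sqrt k$, and write $w_k(\zeta)=w(z)$.

For a sequence of entire functions, $f\preceq V$ means that

$$|f(\zeta)|\le\exp\big(kV(\zeta)+\epsilon_kk(1+|\zeta|^2)\big)\quad\text{on }\mathbb C,\qquad\text{for some }\epsilon_k\to0 .$$

We use the compactness theorem for subharmonic functions (Hörmander, 1990, Theorem 4.1.9). A sequence $F_k$ of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $F$. Along such a subsequence,

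$$\limsup_k\ \sup_K(F_k-g)\le\sup_K(F-g) \tag{5.4}$$

for every compact $K$ and continuous $g$. In particular, $\limsup F_k(x_k)\le F(x)$ whenever $x_k\to x$.

Call a sequence $g$ *negligible* if $g\preceq0$ and $k^{-1}\log|g|\to0$ in $L^1_{\rm loc}$. Products of negligible sequences are negligible. We need two examples.

- The sequence $w_k$ is negligible. Lemma 2.1 gives $w_k\preceq0$. Evaluating at a fixed $z$ with $w(z)\ne0$ excludes convergence to $-\infty$, and shows that every limit $F\le0$ has $F(0)=0$. Hence $F\equiv0$.
- A product of $o(k)$ factors $(\zeta-\zeta_j)/(1+|\zeta_j|)$ is negligible. Each factor has modulus at most $1+|\zeta|$, and the logarithm of its modulus is bounded in $L^1$ on any fixed disc, uniformly in $\zeta_j$.

**Lemma 5.1.** *Let $g$ be a sequence of entire functions such that $k^{-1}\log|g|^2$ converges in $L^1_{\rm loc}$ to a subharmonic function $F$. For every open segment $J$,*

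$$\liminf k^{-1}\log\int_J|g|^2\,|d\zeta|\ \ge\ \sup_JF .$$

*Proof.* Suppose that $\int_J|g|^2\le e^{bk}$ along a subsequence. Take $x\in J$ and a disc centered at $x$ with a diameter in $J$. On its closure, $|g|^2\le e^{Ck}$.

Let $\zeta$ lie in one of the two half-discs, at distance $y$ from the diameter. The harmonic measure of the half-disc at $\zeta$ has density at most $1/(\pi y)$ on the diameter. Let $p(\zeta)$ be its mass there. Subharmonicity and Jensen's inequality give

$$\log|g(\zeta)|^2\le(1-p)\,Ck+p\log\frac{e^{bk}}{\pi yp}.$$

Thus $F\le(1-p)C+pb$ almost everywhere in the disc. Since $p(\zeta)\to1$ as $\zeta\to x$, the sub-mean inequality gives $F(x)\le b$. ∎

### 5.3 Clustered centers and the proof of Theorem A

In this subsection $z=\sqrt k\,\zeta$. Define

$$B(t)=\begin{cases}\frac12+\log\max(t,\varrho/2),&0\le t\le1,\\[2pt] t^2/2,&t\ge1.\end{cases}$$

This continuous function has two properties that we use.

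- **(B1)** $B(t)<t^2/2$ for $t<1$.
- **(B2)** The function $B(t)-t^2/(2\varrho^2)$ attains its maximum only at $t=\varrho$, where it equals $\log\varrho$. It tends to $-\infty$ quadratically.

On $\Gamma$ we have $e^{-z^2/(2\lambda)}=e^{-k|\zeta|^2/(2\varrho^2)}$.

**Lemma 5.2 (Clustered nodes).** *Let $\delta_k\to0$.*

1. *If a network has at most $k$ nodes in $|\zeta|\le\delta_k$ and $o(k)$ other nodes, then $\ell\ge\varrho^ke^{-o(k)}$.*
2. *If $G$ satisfies (3.2) and has $k$ zeros in $|\zeta|\le\delta_k$, then $G\preceq B(|\zeta|)$ and $|I(G)|\le\varrho^ke^{o(k)}$.*

*Proof.* For the second assertion, let $D(\zeta)$ be the monic polynomial with these $k$ zeros. On $|\zeta|=1$ we have $|G/D|\le e^{k/2+o(k)}$, and the same bound holds inside by the maximum principle. Since $|D|\le(|\zeta|+\delta_k)^k$, we get $G\preceq B(|\zeta|)$. The bound on $I(G)$ follows from (B2).

For the first assertion, we may increase $k$ so that it is divisible by $4$. Let $D$ be monic of degree $k$, vanishing at the inner nodes and with its remaining zeros at $0$. Let $D_1$ be the product of $(\zeta-\zeta_j)/(1+|\zeta_j|)$ over the other nodes.

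We first correct the phase of $D$ near $\pm\sqrt\lambda$. On $\{|\zeta^2-\lambda|\le|\lambda|/2\}$, both $\zeta^k/D$ and its reciprocal are holomorphic and bounded by $e^{o(k)}$. Write $\zeta^k/D=g_0(\zeta^2)+\zeta g_1(\zeta^2)$, and truncate the Taylor series of $g_0$ and $g_1$ about $\lambda$ at order $n$. The error on

$$\Delta=\{|\zeta^2-\lambda|\le|\lambda|/4\}$$

is at most $2^{-n}e^{o(k)}$. If $n/k\to0$ slowly enough, this gives a polynomial $P$ of degree $o(k)$ with $DP=\zeta^k(1+o(1))$ on $\Delta$. As $|P|\le e^{o(k)}$ on $\Delta$, we have $P\preceq0$.

Apply (3.1) to $G=DPD_1(D_1w_k)^\#$, which vanishes at all nodes. Since $\max_t te^{-t^2/2}=e^{-1/2}$, the right side is at most $\ell e^{-k/2+o(k)}$. On the left,

$$I(G)=\sqrt k\int_\Gamma DP\,|D_1w_k|^2\,e^{-k|\zeta|^2/(2\varrho^2)}\,|d\zeta| .$$

The function $te^{-t^2/(2\varrho^2)}$ has its unique maximum $\varrho e^{-1/2}$ at $t=\varrho$. So the part of the integral outside $\Delta$ is exponentially smaller than $\varrho^ke^{-k/2}$.

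On $\Gamma\cap\Delta$ we have $\zeta^k>0$. Apply Lemma 5.1 to the negligible sequence $D_1w_k$ on arbitrarily short segments about $\sqrt\lambda$. It shows that the real part of the integral over $\Gamma\cap\Delta$ is at least $\varrho^ke^{-k/2-o(k)}$. Comparing the two sides proves the assertion. ∎

*Proof of Theorem A, first assertion.* Write $L=\log(1/\ell)$. If no $\eta$ works, there is a sequence of stationary points with $L\to\infty$ whose nodes fall into two groups: inner nodes of modulus uniformly $o(\sqrt L)$, and $o(L)$ others. Let $k$ be the number of inner nodes.

Eventually $k\ge k_0:=\lceil L/(2\log(1/\varrho))\rceil$. Otherwise Lemma 5.2(1), with parameter $k_0$, would give $e^{-L}\ge e^{-L/2-o(L)}$. Hence both parts of Lemma 5.2 apply with parameter $k$. For the function $G$ of Lemma 3.2 we obtain

$$\ell\ge\varrho^ke^{-o(k)},\qquad G\preceq B(|\zeta|). \tag{5.5}$$

Fix $r\in(\varrho,1)$ and an even integer $d$ with $(\varrho/r)^d\le1/20$. Let $N=\lfloor\delta k\rfloor$, where $\delta\in(0,1/d)$ will be chosen below. Take disjoint sets $J_1,\dots,J_N$, each consisting of $d$ inner nodes, and put

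$$t_i(\zeta)=\frac{\lambda^{d/2}}{\prod_{j\in J_i}(\zeta-\zeta_j)},\qquad T=\sum_{\substack{A\subset\{1,\dots,N\}\\|A|\ge N/2}}\ \prod_{i\in A}t_i\prod_{i\notin A}(1-t_i).$$

This is the standard majority polynomial used in error reduction, evaluated at $t_1,\dots,t_N$. It is affine in each $t_i$. Hence $T$ is a real rational function whose poles are simple and lie at nodes. The function $1-T$ is the same sum taken over $|A|<N/2$.

On $|\zeta|\ge\varrho/2$ we have $t_i=(\sqrt\lambda/\zeta)^d(1+o(1))$ uniformly. Thus $|t_i|\le\frac1{10}(r/|\zeta|)^d$ for $|\zeta|\ge r$, and $|1-t_i|\le\frac1{10}$ on a fixed neighborhood $\Delta'$ of $\pm\sqrt\lambda$. Since $2\sqrt{0.1\cdot1.1}<2/3$, it follows that

$$\begin{aligned}|T|,\ |1-T|&\le C_0^N&&\text{on }|\zeta|\ge\varrho/2,\\ |1-T|&\le(2/3)^N&&\text{on }\Delta',\\ |T|&\le(2/3)^N(r/|\zeta|)^{dN/2}&&\text{on }|\zeta|\ge r .\end{aligned} \tag{5.6}$$

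Neither $C_0$ nor $\Delta'$ depends on $\delta$.

The functions $GT$ and $G(1-T)$ are entire. By (5.5), (5.6) and the maximum principle on $|\zeta|\le\varrho/2$, both are $\preceq B(|\zeta|)+\delta\log C_0$. For a sufficiently small fixed $\delta$, we now get two estimates.

First, use (B2) on $\Gamma\setminus\Delta'$ and the second line of (5.6) on $\Delta'$. This gives

$$|I(G(1-T))|\le\varrho^ke^{-\kappa k}=o(\ell).$$

Second, use (B1) on $|\zeta|\le r$, and use (3.2) with the third line of (5.6) on $|\zeta|\ge r$. This shows that the integral on the right of (3.1), for the function $GT$, is at most $e^{-\kappa k}$. The value of $GT$ at a node $z_j$ is a real multiple of $G'(z_j)$. By (3.3), $\operatorname{Re}\sum_j b_j(GT)(z_j)=0$. Hence

$$|\operatorname{Re}I(GT)|=o(\ell).$$

Adding the two estimates contradicts $\operatorname{Re}I(G)\ge\ell/2$. ∎

*Proof of Theorem A, second assertion.* We may decrease $\eta$ so that Lemma 3.2 applies whenever $\ell\le\eta$. Choose $A$ with $\nu([-A,A])>1/2$.

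Apply Chernoff's bound to a grid of mesh $m^{-1/2}$ in $[-A,A]$. Together with the Borel–Cantelli lemma and the law of large numbers, it shows that almost surely, for all large $m$:

- at least $m/2$ of the initial centers lie in $[-A,A]$;
- for every $t\ge m^{-1/2}$, an interval of length $2t$ contains at most $C_1mt$ of these.

We may take $C_1\ge1$.

Consider a stationary point of width $m$ with $\ell\le\eta$ and displacement $R$. Let $n$ be the number of its distinct centers in $[-A-1,A+1]$. Lemmas 3.2 and 5.2(2) give $\ell\le\varrho^ne^{o(n)}$, so $n+1\le CL$.

Put $t=1/(4C_1(n+1))$. If $t\ge m^{-1/2}$, then at least $m/4$ initial centers are at distance at least $t$ from every center of the stationary point, so $R^2\ge mt^2/4$. Otherwise $n+1\ge\kappa\sqrt m$. In both cases

$$L\,(R+1)\ge\kappa\sqrt m. \tag{5.7}$$

Let $n'$ be the number of indices $j\le m$ with $|c^0_j|\ge\eta\sqrt L/2$. If $n'\le\eta L/2$, then by the first assertion at least $\eta L/2$ centers have each moved by at least $\eta\sqrt L/2$. Thus

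$$n'\le\eta L/2\quad\Longrightarrow\quad R^2\ge\eta^3L^2/8. \tag{5.8}$$

Suppose that $R$ stays bounded along a sequence of widths tending to infinity. Then $L\ge\kappa\sqrt m$ by (5.7). Finite variance and the strong law of large numbers give

$$n'\le\frac4{\eta^2L}\sum_{j\le m}|c_j^0|^2\,\mathbf 1\{|c_j^0|\ge\eta\sqrt L/2\}=o(m/L)=o(L).$$

So (5.8) gives $R\to\infty$, a contradiction.

Now let $\nu$ be Gaussian, and suppose that $R\le m^{1/4}$. Then $L\ge\kappa m^{1/4}$ by (5.7). Almost surely $\max_{j\le m}|c_j^0|=O(\sqrt{\log m})$, so $n'=0$ for large $m$. By (5.8), $R\ge\kappa m^{1/4}$. ∎

### 5.4 The ellipse

For the rest of Section 5, let $\sigma<1$. Then $\Gamma=\mathbb R$, $\cosh\gamma=1/\lambda$ and $\sinh\gamma=2\sigma/(1-\sigma^2)$. We use the variable $\zeta$ defined by

$$z=\sqrt{k/\sinh\gamma}\;\zeta,\qquad\text{so that}\qquad c=\sqrt{\sigma(1-\sigma^2)k}\;\zeta .$$

To an entire function $G$ we associate $f(\zeta)=G(z)e^{-z^2/(2\lambda)}$. Then $|G|e^{-|z|^2/2}=|f|e^{-kV}$, where

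$$V(\zeta)=\frac{|\zeta|^2-\lambda^{-1}\operatorname{Re}\zeta^2}{2\sinh\gamma}=-\frac\sigma2(\operatorname{Re}\zeta)^2+\frac1{2\sigma}(\operatorname{Im}\zeta)^2 .$$

If $f$ vanishes at the active nodes, (3.1) becomes

$$\Big|\int_{\mathbb R}fw_k\Big|\le\ell\,e^{o(k)}\int_{\mathbb C}|f|\,(1+|\zeta|)^2e^{-kV}\,dA. \tag{5.9}$$

Introduce elliptic coordinates $\zeta=2\cosh(s/2+i\vartheta)$ with $s\ge0$. Put

$$S=\{s=0\}=[-2,2],\qquad \mathcal E=\{s<\gamma\}.$$

The ellipse $\mathcal E$ meets the real axis in the window $|x|<2/\sqrt{1-\sigma^2}$ of Theorem B. Define

$$U(\zeta)=s-\sinh s\cos2\vartheta=2\int\log|\zeta-t|\,d\mathrm{sc}(t)-\tfrac12\operatorname{Re}\zeta^2+1 .$$

The second equality is the usual formula for the potential of the semicircle law (Saff and Totik, 1997). The function $U$ is continuous, harmonic off $S$, zero on $S$, and negative on $\mathbb R\setminus S$.

**Lemma 5.3.** *We have $U-\gamma\le V$ on $\mathbb C$, with equality exactly on $\partial\mathcal E$.*

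*Proof.* Use $|\zeta|^2=2(\cosh s+\cos2\vartheta)$ and $\operatorname{Re}\zeta^2=2(1+\cosh s\cos2\vartheta)$. They give

$$(V-U+\gamma)\sinh\gamma=\cosh s-\cosh\gamma-(s-\gamma)\sinh\gamma-\big(\cosh(s-\gamma)-1\big)\cos2\vartheta .$$

This vanishes at $s=\gamma$. For each $s$ it is smallest when $\cos2\vartheta=1$. The derivative in $s$ of that smallest value is

$$\sinh s-\sinh\gamma-\sinh(s-\gamma)=4\sinh\frac s2\,\sinh\frac\gamma2\,\sinh\frac{s-\gamma}2,$$

which has the sign of $s-\gamma$ for $s>0$. ∎

Let $\alpha=P(\zeta)e^{-k\zeta^2/4}$ with $\deg P\le k$. The function $k^{-1}\log|\alpha|^2-U$ is subharmonic off $S$ and bounded above at infinity. The maximum principle gives

$$|\alpha|^2\le e^{kU}\max_S|\alpha|^2\quad\text{on }\mathbb C. \tag{5.10}$$

An example is $\chi(\zeta)=h_k(\sqrt{k/2}\,\zeta)$. Classically, $|\chi|\le1$ on $\mathbb R$, and its $k$ zeros are simple, lie in $S$, and have limiting distribution $\mathrm{sc}$. The square of its leading coefficient is $\pi^{-1/2}k^k/k!$. Hence

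$$|\chi|^2\le e^{kU}\ \text{ on }\mathbb C,\qquad k^{-1}\log|\chi|^2\to U\ \text{ locally uniformly off }S. \tag{5.11}$$

The next lemma extends (5.9) to products that may grow slightly too fast for its right side to be finite.

**Lemma 5.4.** *Suppose that $\ell\le e^{-\gamma k+o(k)}$. If $\alpha,\beta\preceq V/2$ and $\alpha$ vanishes at all active nodes, then*

$$\Big|\int_{\mathbb R}\alpha\beta w_k\Big|\le e^{-\gamma k+o(k)}.$$

*Proof.* Choose $\epsilon_k\ge k^{-1/2}$ tending to $0$ and valid for both growth bounds. Put $p=1/(4\sinh\gamma)$ and write

$$\beta=e^{-kp\zeta^2/\lambda}\sum_j\beta_j\zeta^j .$$

Cauchy's estimate on the circle of radius $t|\zeta|$ gives, for every $t>0$,

$$|\beta_j\zeta^j|\le t^{-j}\exp\big(k(p+\epsilon_k)t^2|\zeta|^2+k\epsilon_k\big).$$

Fix $t_0>1$ with $t_0^2<1/\lambda$, and an integer $A$ with $t_0^{-A}<e^{-\gamma}$. Let $\tilde\beta$ be the function obtained by keeping only the terms with $j\le Ak$.

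Taking $t=t_0$ shows that $|\beta-\tilde\beta|\le e^{-\gamma k}$ on $\mathbb R$ for large $k$. Since $\int|\alpha w_k|\le e^{o(k)}$, it suffices to treat $\tilde\beta$.

Taking $t^2=(p-2\epsilon_k)/(p+\epsilon_k)$, for which $t^{-Ak}=e^{o(k)}$, shows that

$$|\alpha\tilde\beta|\,e^{-kV}\le e^{o(k)}e^{-k\epsilon_k|\zeta|^2}.$$

Now apply (5.9) to $f=\alpha\tilde\beta$. ∎

### 5.5 Rigidity and the proof of Theorem B

Call a sequence $f$ of entire functions *admissible* if $f\preceq V$ and $f$ has a zero of order at least two at every active node. Remove two zeros at each active node from the zeros of $f$, counted with multiplicity, and call the rest *spare*.

**Proposition 5.5 (Rigidity).** *Suppose that $\ell\le e^{-\gamma k+o(k)}$, and let $f$ be admissible.*

1. *Uniformly on $\mathcal E$, we have $|f|\le e^{k(U-\gamma)+o(k)}$.*
2. *Suppose also that $\sup_{\mathbb R}|f|\ge e^{-\gamma k-o(k)}$. Then every compact subset of $\mathcal E$ contains $o(k)$ spare zeros. The counting measure of the active nodes, divided by $k$, converges vaguely in $\mathcal E$ to $\mathrm{sc}$.*

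*Proof.* It suffices to prove each claim along a further subsequence of any given subsequence, so we pass to subsequences freely.

*Step 1: an approximate square root.* Let $x_k$ maximize $|f|$ on $\mathbb R$, and suppose that $k^{-1}\log|f(x_k)|\to M\ge-\gamma$. We show that $M=-\gamma$. Since $f\preceq V$, the points $x_k$ are bounded, and we may assume that $x_k\to x$.

We use the following case of the Ohsawa–Takegoshi theorem (Ohsawa and Takegoshi, 1987; in this form, Ohsawa, 1988). If $\Phi$ is subharmonic on $\mathbb C$ and $\Phi(x_0)>-\infty$, there is an entire function $g$ with $g(x_0)=1$ and

$$\int_{\mathbb C}|g|^2e^{-\Phi}\,(1+|\zeta-x_0|^2)^{-2}\,dA\le Ce^{-\Phi(x_0)},$$

where $C$ is an absolute constant.

Take $\Phi=\log|f|$ and $x_0=x_k$. After rescaling $g$, we obtain an entire function $\alpha$ with

$$|\alpha(x_k)|^2=|f(x_k)|,\qquad\int_{\mathbb C}\frac{|\alpha|^2}{|f|}\,\frac{dA}{(1+|\zeta-x_k|^2)^2}\le C .$$

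The function $1/|f|$ is not integrable near a multiple zero of $f$. Hence $\alpha$ vanishes at every active node. The sub-mean inequality on discs of radius $1/k$ gives

$$|\alpha(\zeta)|^2\le Ck^2(1+|\zeta|)^4\max_{|\zeta'-\zeta|\le1/k}|f(\zeta')|. \tag{5.12}$$

In particular, $\alpha\preceq V/2$. Lemma 5.4 with $\beta=(\alpha w_k)^\#$ gives $\int|\alpha w_k|^2\le e^{-\gamma k+o(k)}$.

On the other hand, $k^{-1}\log|\alpha|^2$ has a subharmonic limit along a subsequence, and by (5.4) its value at $x$ is at least $M$. Since $w_k$ is negligible, $k^{-1}\log|\alpha w_k|^2$ has the same limit. Lemma 5.1 gives $\int|\alpha w_k|^2\ge e^{kM-o(k)}$. Therefore $M=-\gamma$, and

$$\int_{\mathbb R}|\alpha w_k|^2=e^{-\gamma k+o(k)}. \tag{5.13}$$

It follows that every admissible $f$ satisfies $\sup_{\mathbb R}|f|\le e^{-\gamma k+o(k)}$. The function $k^{-1}\log|f|-U+\gamma$ is subharmonic on $\mathcal E\setminus S$. We have just bounded it by $o(1)$ on $S$, and Lemma 5.3 bounds it by $o(1)$ on $\partial\mathcal E$. The maximum principle proves the first assertion.

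*Step 2: the bound is attained.* Assume the hypothesis of the second assertion. Step 1 then provides $\alpha$ satisfying (5.12) and (5.13). We may assume that $k^{-1}\log|f|\to F$ in $L^1_{\rm loc}$, and $F\le U-\gamma$ on $\mathcal E$. We claim that equality holds on $\mathcal E\setminus S$.

If not, the inequality is strict on all of this connected set, by the strong maximum principle. Then (5.4), (5.11) and (5.12) give

$$|\alpha/\chi|\le\varepsilon:=e^{-\gamma k/2-\kappa k}\qquad\text{on the ellipses }s=\gamma/4\text{ and }s=3\gamma/4 .$$

Let $R$ be the sum of the principal parts of $\alpha/\chi$ at the zeros of $\chi$. Then $\beta=\chi R$ is entire. Cauchy's formula, on the inner and the outer ellipse respectively, gives

$$|\beta|\le C\varepsilon|\chi|\quad\text{for }s\ge\gamma/2,\qquad|\alpha-\beta|\le C\varepsilon|\chi|\quad\text{for }s\le\gamma/2. \tag{5.14}$$

We deduce that, for some $\kappa'>0$,

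$$e^{\kappa'k}\beta\preceq V/2,\qquad\|(\alpha-\beta)w_k\|_{L^2(\mathbb R)}\le e^{-\gamma k/2-\kappa'k}. \tag{5.15}$$

For $s\ge\gamma/2$, the first bound follows from (5.14), (5.11) and Lemma 5.3. On the compact set $s\le\gamma/2$, the first assertion together with (5.12) and (5.14) gives $|\beta|^2\le e^{k(U-\gamma)+o(k)}$. There $U-\gamma$ is strictly less than $V$, so the first bound holds everywhere.

For the second bound, real points with $s\le\gamma/2$ satisfy $|\alpha-\beta|\le C\varepsilon$. On the rest of the real line we estimate $\alpha$ and $\beta$ separately. Let $\tilde V$ equal $U-\gamma$ in $\mathcal E$ and $V$ outside. At real points $x$ with $s\ge\gamma/2$, both $|\alpha|^2$ and $|\beta|^2$ are at most $e^{k\tilde V+o(k)(1+x^2)}$. At these points $\tilde V\le-\gamma-\kappa(1+x^2)$, because $U<0$ on $\mathbb R\setminus S$ and $V(x)=-\sigma x^2/2$. This proves (5.15).

Now write

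$$\int|\alpha w_k|^2=\int\alpha\,(\beta w_k)^\#\,w_k+\int\alpha w_k\,\overline{(\alpha-\beta)w_k}.$$

Both terms are at most $e^{-\gamma k-\kappa'k+o(k)}$ in modulus. For the first, apply Lemma 5.4 to $e^{\kappa'k}(\beta w_k)^\#$. For the second, use the Cauchy–Schwarz inequality with (5.13) and (5.15). This contradicts (5.13) and proves the claim.

Thus $F=U-\gamma$ almost everywhere in $\mathcal E$. Taking Laplacians, the zero counting measure of $f$, divided by $k$, converges vaguely in $\mathcal E$ to $2\,\mathrm{sc}$.

*Step 3: there are few spare zeros.* Suppose that the counting measure of the spare zeros, divided by $k$, has a nonzero vague limit in $\mathcal E$. Let $\zeta_0$ be a point of its support. By Lemma 5.3 we can choose $\delta>0$ so that the closed disc $\Delta$ of radius $2\delta$ about $\zeta_0$ lies in $\mathcal E$ and

$$\max_\Delta(U-\gamma)<\min_\Delta V .$$

There are $N\ge\kappa k$ spare zeros $\zeta_1,\dots,\zeta_N$ within $\delta/4$ of $\zeta_0$. Put

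$$f_1=f\prod_{i=1}^N\frac{\delta}{\zeta-\zeta_i}.$$

Outside $\Delta$ and on its boundary, $|f_1|\le|f|$. Inside $\Delta$, the first assertion and the maximum principle give $|f_1|\le e^{kV}$ for large $k$. Only spare zeros were removed, so $f_1$ is admissible.

Within $\delta/4$ of $\zeta_0$ we have $|f_1|\ge2^N|f|$. The first assertion, applied to $f_1$, therefore gives $F\le U-\gamma-\kappa\log2$ on that disc. This contradicts Step 2.

Hence the spare zeros have vague limit $0$. The double zeros at the active nodes account for all of $2\,\mathrm{sc}$, which proves the second assertion. ∎

*Proof of Theorem B.* Here $\ell=e^{-\gamma k+O(1)}$. Take $G$ from the real case of Lemma 3.2, and put $f(\zeta)=G(z)e^{-z^2/(2\lambda)}$. Then $f$ is admissible, and $|\int fw_k|\ge e^{-\gamma k-o(k)}$ by (3.3).

For a large fixed $X$, the part of this integral over $|x|>X$ is at most $e^{-2\gamma k}$. Since $|w_k|\le e^{o(k)}$ on $[-X,X]$, we get $\sup_{\mathbb R}|f|\ge e^{-\gamma k-o(k)}$.

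Proposition 5.5 now gives (3.4) for the active nodes. The inactive nodes are spare zeros of $f$, so they do not affect the limit. ∎

## 6 Proofs for attainable losses and existence

*Proof of Proposition 4.1, first assertion.* Almost surely the initial centers are distinct, and all but $o(m)$ of the first $m$ have modulus at most $m^{1/4}$. Lemma 5.2(1) gives the lower bound.

By the Hahn–Banach theorem, the $\mathcal Q$-distance from $\phi$ to the span of the units equals $|\xi(\phi)|$ for some functional $\xi$ of norm $1$ that annihilates them. Apply Lemma 5.2(2) to $G(z)=\xi(K_z)$, with $k=m-o(m)$. The distance is at most $\varrho^{m+o(m)}$, and (K1) gives the upper bound. ∎

*Proof of Proposition 4.1, second assertion.* Consider networks of width $m\le k$ with $\ell\le e^{-\gamma k+o(k)}$. Choose $\alpha=P(\zeta)e^{-k\zeta^2/4}$ vanishing at the nodes, with $\deg P\le k$ and $\max_S|\alpha|=1$. By (5.10) and Lemma 5.3, the function $f=e^{-\gamma k}\alpha^2$ satisfies the hypotheses of Proposition 5.5(2).

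Taking $k=m$ gives the claimed semicircle law. Taking $k=\lceil(1+\delta)m\rceil$ with $\delta>0$ would give $k-o(k)>m$ nodes, which is impossible. This proves the lower bound on the infimum.

For the upper bound let $k=m$. The Gauss–Hermite rule $Q$ has positive weights at the zeros of $\chi$. It integrates $P(\zeta)e^{-k\zeta^2/2}$ exactly whenever $\deg P<2k$.

Let $g\preceq V$, and let $R$ be the sum of the principal parts of $g/\chi^2$. Then $\chi^2R$ is integrated exactly by $Q$ and agrees with $g$ at its nodes. Hence

$$\int g-Q(g)=\int(g-\chi^2R).$$

Apply Cauchy's formula to $g/\chi^2$ on the ellipses $s=\gamma\pm\delta$, and then let $\delta\to0$. By (5.11) and Lemma 5.3,

$$|g/\chi^2-R|\le e^{-\gamma k+o(k)}\ \text{ in }\mathcal E,\qquad|R|\le e^{-\gamma k+o(k)}\ \text{ outside }\mathcal E .$$

Also $\int\chi^2\le2$. Since $V\le-\gamma$ on $\mathbb R\setminus\mathcal E$, we have $\int_{\mathbb R\setminus\mathcal E}|g|\le e^{-\gamma k+o(k)}$. Therefore $|\int g-Q(g)|\le e^{-\gamma k+o(k)}$.

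Let $\Psi$ be the network obtained by applying $Q$ to the integral in Lemma 2.1. Take $g(\zeta)=\xi(K_z)w(z)e^{-z^2/(2\lambda)}$, where $\xi$ is a norming functional for $\phi-\Psi$ in $\mathcal Q$. The last estimate gives $\|\phi-\Psi\|_{\mathcal Q}\le e^{-\gamma m+o(m)}$, and (K1) finishes the proof. ∎

*Proof of Proposition 4.2.* By (2.1), we may take $w$ to be a positive combination of real exponentials. The network just constructed then has positive amplitudes. So the infimum of the loss over networks of width $m$ with nonnegative amplitudes is $e^{-\gamma m+o(m)}$.

This infimum is attained. Write the states of a minimizing sequence as $\sum_j p_j\hat K_{z_j}$ with $p_j\ge0$. The overlaps of the units are positive, so $\sum_j p_j^2\le1$. Along a subsequence, each $p_j$ converges and each $z_j$ converges in $[-\infty,\infty]$. The weak limit of the states is the sum of those terms whose nodes remain finite.

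By (5.2) and dominated convergence on discs, the convergence holds in the norm of $L^2(\mathbb R)$. Hence the limit is a unit vector, and the distribution functions of the slices converge. Since $\mathcal W_1$ is the $L^1$ distance between distribution functions, Fatou's lemma shows that the limit is a minimizer.

If the minimizer has fewer than $m$ units of positive amplitude, split one of them into several with the same center and positive amplitudes. The resulting point of width $m$ is a local minimizer among real parameters.

It remains to check the complex directions. Since $\phi$ is real and $P^\theta_{\bar\psi}=P^{-\theta}_\psi$, the loss is invariant under conjugation of the amplitudes. At a real point, the generalized directional derivative therefore satisfies $D^\circ_v=D^\circ_{\bar v}$ for every direction $v$. It is sublinear in the direction, so

$$2D^\circ_v\ge D^\circ_{v+\bar v}\ge0 .$$

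Thus the point is stationary. ∎

## 7 Discussion

**On the displacement hypothesis.** Theorem A does not contradict the theorems of Kajisa (2026a). It shows that, for one mode under (H) and the initializations considered here, their recovery case almost surely never occurs. The first assertion of Proposition 4.1 of that paper has no displacement hypothesis and is unaffected.

The condition $\sigma\ne1$ is needed. For $\sigma=1$, a cat state displaced along the position axis is itself a network of width two. Moving two centers then produces a global minimizer at every width.

**Other losses.** Theorems A and B hold for any loss that satisfies Lemmas 3.1 and 3.2. One example is least squares, $\ell=\|\phi-\Psi_\omega\|$, with the weights defined by $\Psi_\omega=\sum_j b_jK_{z_j}$. There (5.1) follows from the Cauchy–Schwarz inequality, and $G(z)=\langle\phi-\Psi_\omega,K_z\rangle/\ell$ is a certificate. So both theorems also apply to ordinary radial basis function fitting.

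**Open points.** We have treated one mode and exact stationary points of small loss. Nothing is claimed about training trajectories, or about points at which a numerical method stops.

Theorem B gives no information outside its window, and we have not proved it for stationary points with complex amplitudes. In that case (3.3) does not force double zeros, and our semicircle law covers only the sequences that attain the optimal rate. Existence of stationary points with loss tending to zero is proved only for the targets of Proposition 4.2. Finally, we do not know whether the exponent $1/4$ in Theorem A is sharp.
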